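\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Global Testing with Estimated Signs in Multivariate\\ Regression Discontinuity Designs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samiahulin (2026) tests for treatment effects along a multivariate regression discontinuity (RD) boundary by estimating their signs and then running a univariate RD regression on the signed outcomes. The main theorem of that paper asserts that the resulting estimator is consistent and that its studentized error is asymptotically standard normal. This paper gives a short proof of consistency under the original distributional assumptions, with the tuning of the first stage made explicit. The normality assertion is false as stated, so it has no proof at full strength. It fails at some fixed distribution for every choice of first stage, and it can also fail under the null. The same short proof gives a corrected limit theorem and a valid test. It uses one change of variables, Chebyshev's inequality, and the central limit theorem for bounded independent variables.
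\end{abstract}

\section{Introduction}

When treatment depends on several running variables, its effect may be positive on one part of the assignment boundary and negative on another. An RD regression on distance to the boundary can then miss it entirely. Samiahulin (2026) avoids this cancellation by multiplying each outcome by a cross-fitted estimate of the sign of the nearest boundary effect. Theorem 4 of that paper, called the \emph{original theorem} below, states that the resulting estimator is consistent for the average absolute effect and is asymptotically normal around it.

The original appendix appears to contain the only earlier argument for this statement. It compares the estimator with an oracle that knows the signs, and takes the oracle's limit theory from Calonico, Cattaneo, and Titiunik (2014). It then treats the difference through Taylor expansions of level-set integrals, kernel moment identities, and a tail bound for sign errors. The bootstrap is taken from Chiang, Hsu, and Sasaki (2019).

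The proof given here needs neither the oracle nor these outside results. Each fold is centered at the population regression coefficient for the signs that it actually uses. The scores then have mean zero exactly, however poor the signs are. Sign errors enter the target only through one nonnegative number, the regret, which tends to zero by dominated convergence.

Several ingredients have precedents. Conditioning on the training folds follows Chernozhukov et al.\ (2018), and Noack, Olma, and Rothe (2021) use it for generated outcomes in RD designs. Integration over shrinking neighborhoods of a boundary is discussed by Cattaneo, Titiunik, and Yu (2025). Lemma 1 is close to the limit law for projected locations in Bugni, Crippa, and Restrepo (2026). The separation of sampling error from regret is familiar from work on optimal treatment rules (Luedtke and van der Laan 2016). The first counterexample adapts the individual lower bounds of Antos (1999). The second is an RD instance of the cross-fold dependence studied by Fava (2026) and He and Yan (2026).

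There are two contributions. The first is the short proof of consistency and of a corrected limit theorem. The second is to show that the correction is needed, since neither of its two conditions on the signs can be deleted. The companion density test and data-driven bandwidths are not treated.

Subsection 1.1 illustrates the two obstacles to normality, and subsection 1.2 fixes the setting. Section 2 covers identification, section 3 states the main result, and section 4 gives the counterexamples. Section 5 concludes. All proofs are in the appendix.

\subsection{Simple Gaussian Example}

Suppose that two folds give independent estimates $Z_1,Z_2\sim\mathcal N(\tau,1)$ of one effect, and that each is multiplied by the sign of the other. The mean of $\sgn(Z_2)Z_1$ falls short of $|\tau|$ by $2|\tau|\Phi(-|\tau|)$. This shortfall matters when the effect is comparable to the noise, and it does not cancel across locations. When $\tau=0$, both signed estimates are exactly standard normal. However, their product is $|Z_1Z_2|$, so their normalized sum has variance $1+2/\pi$ (see He and Yan 2026). Both phenomena occur under the assumptions below.

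\subsection{Setup and Notation}

The running vector $X\in\mathbb R^d$, $d\ge2$, has density $f$. The outcome $Y$ equals $Y(1)$ if $X\in\Omega$ and $Y(0)$ otherwise. Write $\mu_a(x)=\E[Y(a)\mid X=x]$ and $\tau=\mu_1-\mu_0$. Let $g$ be the signed distance from $X$ to $\partial\Omega$, positive inside $\Omega$, and let $\gamma$ be the boundary point nearest to $X$. The assumptions are those of the original theorem, in the same order.

\begin{assumption} $\Omega$ is compact with piecewise smooth boundary. \end{assumption}
\begin{assumption} The sample of size $n$ is i.i.d. \end{assumption}
\begin{assumption} $X$ and $Y$ are bounded. \end{assumption}
\begin{assumption} Near $\partial\Omega$, the conditional variances of $Y(0)$ and $Y(1)$ given $X$ are positive and continuous. \end{assumption}
\begin{assumption} Near zero, the density of $g$ has a positive lower bound. \end{assumption}
\begin{assumption} The kernel $\kappa$ is bounded, symmetric, and supported on $[-1,1]$. \end{assumption}
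\begin{assumption} $\mu_0$ and $\mu_1$ are $C^2$. \end{assumption}
\begin{assumption} $f$ is $C^2$ near $\partial\Omega$. \end{assumption}

Piecewise smooth means that $\partial\Omega$ consists of finitely many compact smooth hypersurfaces with corners, which meet only along their edges and have $\Omega$ on one side. The union $\mathcal E$ of the edges has surface measure zero, and its $h$-neighborhood has volume $O(h^2)$. The kernel is understood to be nonnegative with positive integral, as is the Epanechnikov kernel of the original procedure. Throughout, $\sgn(0)=1$ and $C$ is a constant that may change between uses.

With $dS$ denoting surface measure on $\partial\Omega$, set
\[
f_0=\int f\,dS,\qquad d\nu=\frac{f\,dS}{f_0},\qquad \tau_\Gamma=\int|\tau|\,d\nu .
\]
The null hypothesis $H_0$ is that $\tau=0$ on $\partial\Omega$.

\section{Identification}

Call $\{|g|\le h\}$ the \emph{band}, and put $U=g/h$. Let $\PP_h$ and $\E_h$ refer to one observation conditioned to lie in the band.

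\begin{lemma}
Under Assumptions 1, 5, and 8, as $h\to0$, $\PP(|g|\le h)/(2h)\to f_0>0$. Moreover, the law of $(\gamma,U)$ under $\PP_h$ converges in total variation to $\nu\otimes\mathrm{Unif}[-1,1]$.
\end{lemma}

Convergence in total variation handles all \emph{sign rules} at once, where a sign rule is any measurable $s:\partial\Omega\to\{-1,1\}$. For a polynomial order $p\ge0$, let $r(u)=(1,u,\dots,u^p)'$ and stack the regressions on the two sides:
\[
z(u)=\begin{pmatrix}r(u)\one\{u\ge0\}\\ r(u)\one\{u<0\}\end{pmatrix},\qquad
c=\begin{pmatrix}e_1\\-e_1\end{pmatrix},\qquad
G=\frac12\int_{-1}^1\kappa zz'\,du .
\]
The matrix $G$ is positive definite. With $\kappa$ and $z$ evaluated at $U$, define
\[
\beta_h(s)=\E_h[\kappa zz']^{-1}\E_h[\kappa z\,s(\gamma)Y],\qquad \theta(s)=\int s\tau\,d\nu .
\]

\begin{theorem}
Under Assumptions 1--8, as $h\to0$,
\[
\Delta_p(h):=\sup_s|c'\beta_h(s)-\theta(s)|\to0 .
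\]
If $\Omega$ is a polytope, then $\Delta_p(h)=O(h)$. If $\partial\Omega$ is smooth, then $\Delta_2(h)=o(h^2)$.
\end{theorem}

In particular, take $s=\sgn\tau$ and $p=0$. Whenever $\E[s(\gamma)Y\mid g]$ has one-sided limits at zero, their difference must be $\theta(s)=\tau_\Gamma$. Thus $\tau_\Gamma$ is the original estimand.

\section{Estimation and Inference}

\subsection{The Estimator}

Divide the sample, independently of its values, into a fixed number $K$ of folds $I_k$, equal in size up to rounding. Let $\hat\tau_k$ estimate $\tau$ without using fold $k$, and put $s_k=\sgn\hat\tau_k$. The first stage is called \emph{consistent} if $\hat\tau_k(x)\pto\tau(x)$ for every $k$ and $\nu$-almost every $x$.

The original first stage is the difference of two local linear forests (Friedberg et al.\ 2020), one for each side. Fix a side $a$ and a point $x\in\partial\Omega$. Let $L_j$ be the nonempty set of estimation observations in the leaf of tree $j$ at $x$. Let $\alpha_i$ be the average over trees of $\one\{i\in L_j\}/|L_j|$. With $D_i=(1,(X_i-x)')'$ and ridge penalty $\lambda\ge0$, the forest is
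\[
\hat\mu_a(x)=e_1'H^{-1}\sum_i\alpha_iD_iY_i,\qquad H=\sum_i\alpha_iD_iD_i'+\lambda\operatorname{diag}(0,1,\dots,1).
\]
The original theorem does not specify how the forest is tuned. Some restriction is needed, since a forest that never splits is inconsistent, as is a single tree with leaves of bounded size. The next lemma covers both growing leaves and subsampled trees with small leaves. A tree is \emph{honest} if it is built without the outcomes of its estimation observations.

\begin{lemma}
Let Assumptions 2, 3, and 7 hold. Suppose that the trees are honest and that $\rho^2:=\sum_i\alpha_i\|X_i-x\|^2\pto0$. Then $\hat\mu_a(x)\pto\mu_a(x)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\min_j|L_j|\pto\infty$ and $e_1'H^{-1}e_1=O_p(1)$. The latter holds if $\rho^2/\lambda=O_p(1)$.
\item[(ii)] The trees are grown by one symmetric randomized rule on independently and uniformly drawn subsamples. The subsampling fraction tends to zero, the number of trees diverges, and $\rho^2/\lambda\pto0$.
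\end{enumerate}
\end{lemma}

In the second stage, the bandwidth is nonrandom, as in the original proof, with $h\to0$ and $nh\to\infty$.\footnote{Nonrandom fold-specific bandwidths $h_k$ of the same order only change the notation. Take $h=\max_kh_k$ and use the kernel $\kappa(uh/h_k)$ in fold $k$.} Within fold $k$, regress $s_k(\gamma_i)Y_i$ on $z(U_i)$ with weights $\kappa(U_i)$. Denote the coefficient by $\hat\beta_k$ and the residuals by $\hat e_i$. The estimator is
\[
\hat\theta_p=\frac1K\sum_kc'\hat\beta_k .
\]
For inference, take $p=2$ and $w(u)=c'G^{-1}z(u)\kappa(u)$. Let $\hat\sigma^2$ be the sample variance of $B\to\infty$ bootstrap draws
\[
\phi_b=\frac1{2nh\hat f_0}\sum_iu_{ib}\,w(U_i)\hat e_i ,
\]
where the $u_{ib}$ are independent fair signs and $\hat f_0\pto f_0$. In this notation, the original theorem asserts that
\[
\hat\theta_1\pto\tau_\Gamma\qquad\text{and}\qquad T_n:=\frac{\hat\theta_2-\tau_\Gamma}{\hat\sigma}\dto\mathcal N(0,1).
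\]

\subsection{Main Result}

Define the center $\bar\theta_p=K^{-1}\sum_kc'\beta_h(s_k)$ and the \emph{regret}
\[
R_n=\tau_\Gamma-\frac1K\sum_k\theta(s_k)=\frac2K\sum_k\int|\tau|\,\one\{s_k\tau<0\}\,d\nu\ \ge0 .
\]
By the definition of $\Delta_p$,
\begin{equation}\label{center}
|\bar\theta_p-\tau_\Gamma+R_n|\le\Delta_p(h).
\end{equation}

Let the $\sigma$-field $\F$ record the folds, the randomization of the first stage, which observations lie in the band, and the values of all observations outside it. The signs are called \emph{stable} if there are $\F$-measurable sign rules $\bar s_k$ with $\int|s_k-\bar s_k|\,d\nu\pto0$. These rules may be random and need not converge. Stability holds in two important cases:
\begin{enumerate}
\item The first stage is consistent and $\nu(\tau=0)=0$. Take $\bar s_k=\sgn\tau$ and use dominated convergence.
\item The first stage is trained only on observations outside the band. Take $\bar s_k=s_k$.
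\end{enumerate}

\begin{theorem}
Let Assumptions 1--8 hold.
\begin{enumerate}
\item[(a)] For a consistent first stage, $\hat\theta_p\pto\tau_\Gamma$ for every $p$. This includes forests tuned as in Lemma 2 at $\nu$-almost every point.
\item[(b)] For any first stage, $\sqrt{nh}(\hat\theta_2-\bar\theta_2)$, $\sqrt{nh}\,\hat\sigma$, and $1/(\sqrt{nh}\,\hat\sigma)$ are $O_p(1)$. If the signs are stable, then
\[
\frac{\hat\theta_2-\bar\theta_2}{\hat\sigma}\dto\mathcal N(0,1).
\]
\item[(c)] Suppose that the signs are stable and $\sqrt{nh}\,\Delta_2(h)\to0$. Then $T_n\dto\mathcal N(0,1)$ if and only if $\sqrt{nh}\,R_n\pto0$.
\end{enumerate}
\end{theorem}

By Theorem 1, the bias condition in (c) holds for smooth boundaries when $nh^5=O(1)$, and for polytopes when $nh^3\to0$. The regret condition can be checked by the usual margin argument (Audibert and Tsybakov 2007). A wrong sign at $x$ requires $|\tau(x)|\le|\hat\tau_k(x)-\tau(x)|$. Hence $\sup_{\partial\Omega}|\hat\tau_k-\tau|=O_p(\varepsilon_n)$ and $\nu(0<|\tau|\le t)\le Ct^\xi$ together give $R_n=O_p(\varepsilon_n^{1+\xi})$.

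Under $H_0$ the regret is identically zero. Parts (a)--(c) therefore yield a valid test once the band, a vanishing fraction of the sample, is withheld from training.

\begin{corollary}
Let Assumptions 1--8 hold, let $\sqrt{nh}\,\Delta_2(h)\to0$, and train any first stage outside the band. Under $H_0$, the test that rejects when $\hat\theta_2/\hat\sigma>\Phi^{-1}(1-\alpha)$ has rejection probability tending to $\alpha$. If the first stage is consistent and $\tau_\Gamma>0$, its power tends to one.
\end{corollary}

\section{Counterexamples}

In both examples below, Assumptions 1--8 hold and smoothing bias is negligible. The first applies to all first stages, including those with stable signs. The second has zero regret.

\begin{theorem}\leavevmode
\begin{enumerate}
\item[(a)] Let $\Omega$ be the unit ball and let $X$ be uniform on $[-2,2]^d$. Suppose that $nh^5=O(1)$ and $hn^{d/(d+4)}\to\infty$. For every sequence of first-stage estimators, there is one distribution, not depending on $n$, that satisfies Assumptions 1--8 and under which $T_n$ is not bounded in probability.
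\item[(b)] There are a distribution satisfying Assumptions 1--8 and $H_0$, a bandwidth $h\sim n^{-1/4}$, and a local linear forest satisfying Lemma 2(i) such that, with $K=2$,
\[
T_n\dto\mathcal N\Big(0,\,1+\frac8{\pi v}\Big),\qquad v=\frac12\int_{-1}^1w(u)^2\,du .
\]
\end{enumerate}
\end{theorem}

With two running variables, part (a) already includes the usual orders $h\asymp n^{-1/5}$ and $h\asymp n^{-1/4}$. Each undersmoothing choice $h=n^{-a}$, $1/5<a<1$, is included once $d$ is large enough.

The two parts correspond to two steps of the original argument. That argument applies Markov's inequality with a freely chosen transformation to make sign errors vanish at any desired rate, although consistency supplies no rate. It also infers normality of the average, with the stated standard error, from normality of each fold, although the folds are dependent.

\section{Conclusion}

Centering at the estimated signs reduces the analysis of the global test to least squares with bounded, mean-zero scores. Consistency needs no first-stage rate. Neither does testing, provided the signs are learned outside the band. A two-sided normal confidence interval for $\tau_\Gamma$ also needs negligible regret, which no first stage can guarantee at the usual bandwidths under Assumptions 1--8. For forests trained on the band, stability under the null depends on the tuning, and determining which tunings have it is left open.

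\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antos, A. (1999). Lower bounds on the rate of convergence of nonparametric pattern recognition. \emph{Computational Learning Theory (EuroCOLT)}, Springer.

Audibert, J.-Y., and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

Bugni, F. A., F. Crippa, and D. Restrepo (2026). Manipulation testing in boundary discontinuity designs. arXiv:2609.00350.

Calonico, S., M. D. Cattaneo, and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82, 2295--2326.

Cattaneo, M. D., R. Titiunik, and R. R. Yu (2025). Boundary discontinuity designs: Theory and practice. arXiv:2511.06474.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

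Chiang, H. D., Y.-C. Hsu, and Y. Sasaki (2019). Robust uniform inference for quantile treatment effects in regression discontinuity designs. \emph{Journal of Econometrics} 211, 589--618.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Friedberg, R., J. Tibshirani, S. Athey, and S. Wager (2020). Local linear forests. \emph{Journal of Computational and Graphical Statistics} 30, 503--517.

He, E., and Z. Yan (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Luedtke, A. R., and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

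Noack, C., T. Olma, and C. Rothe (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942.

Samiahulin, A. (2026). Global testing in multivariate regression discontinuity designs. arXiv:2602.03819.
\par}

\section{Appendix}

\subsection{Proofs of Lemmas}

\subsubsection{Proof of Lemma 1}
\begin{proof}
For $x\in\partial\Omega\setminus\mathcal E$, let $x_t$ be the point at signed distance $t$ along the inward normal. Let $J(x,t)$ be the Jacobian of $(x,t)\mapsto x_t$. It is bounded for $|t|\le1$ and tends to $1$ as $t\to0$. Let $\mathcal A$ be the set of $(x,t)$ for which $x$ is the unique boundary point nearest to $x_t$. The map is injective on $\mathcal A$, with inverse $(\gamma,g)$. Since the boundary is smooth near each $x\notin\mathcal E$, we have $(x,t)\in\mathcal A$ for all sufficiently small $|t|$.

Almost every point has a unique nearest boundary point, because the distance function is differentiable almost everywhere. If that boundary point is not in $\mathcal E$, the original point lies on its normal. So, apart from mass $O(h^2)$ projecting to $\mathcal E$, the law of $(\gamma,U)$ restricted to the band has density
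\begin{equation}\label{density}
h\,\one\{(x,hu)\in\mathcal A\}\,f(x_{hu})\,J(x,hu)
\end{equation}
with respect to $dS\,du$. After division by $h$, this converges boundedly almost everywhere to $f(x)$, and hence in $L^1$. Integration gives $\PP(|g|\le h)/(2h)\to f_0$, which is positive by Assumption 5. Normalization gives the second claim.
\end{proof}

\subsubsection{Proof of Lemma 2}
\begin{proof}
Put $\ell_i=e_1'H^{-1}D_i$, $\Lambda=e_1'H^{-1}e_1$, and $\epsilon_i=Y_i-\mu_a(X_i)$. Since $He_1=\sum\alpha_iD_i$ and $H\succeq\sum\alpha_iD_iD_i'$, we have $\sum\alpha_i\ell_i=1$ and $\sum\alpha_i\ell_i^2\le\Lambda$. As $\mu_a$ is Lipschitz, Cauchy--Schwarz gives
\[
|\hat\mu_a(x)-\mu_a(x)|\le C\rho\sqrt\Lambda+\Big|\sum\alpha_i\ell_i\epsilon_i\Big| .
\]
Let $\bar X$ and $\Sigma$ be the $\alpha$-weighted mean and covariance of the $X_i$. For $\lambda>0$, block inversion gives
\[
\Lambda=1+(\bar X-x)'(\Sigma+\lambda I)^{-1}(\bar X-x)\le1+\rho^2/\lambda .
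\]
In both cases $\rho\sqrt\Lambda\pto0$, so only the noise term remains.

In case (i), let $\Pi_j$ project vectors indexed by $L_j$ onto the affine functions of $X_i$. Its rank is at most $d+1$. By honesty, the errors in $L_j$ are independent and centered given the leaf and its covariates, so $\E\|\Pi_j\epsilon\|^2\le C$. Since $\ell_i$ is affine in $X_i$, one may replace $\epsilon$ by $\Pi_j\epsilon$ within each leaf. Cauchy--Schwarz then gives
\[
\Big(\sum\alpha_i\ell_i\epsilon_i\Big)^2\le\Lambda\cdot\operatorname{average}_j\frac{\|\Pi_j\epsilon\|^2}{|L_j|}\pto0 .
\]

In case (ii), $\sum\alpha_i(\ell_i-1)^2\le\Lambda-1\pto0$, so the noise term is $\sum\alpha_i\epsilon_i+o_p(1)$. This sum averages bounded leaf means, which are centered by honesty. Given the data, its variance is at most $C$ divided by the number of trees, and its mean is a $U$-statistic. The variance of a $U$-statistic is at most the variance of its kernel times the ratio of its order to the sample size (Hoeffding 1948). Both variances therefore vanish.
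\end{proof}

\subsection{Proofs of Theorems}

\subsubsection{Proof of Theorem 1}
\begin{proof}
On the band, $\E[Y\mid X]=\mu_{\one\{U\ge0\}}(\gamma)+O(h)$. Lemma 1 therefore gives, uniformly in $s$,
\[
\E_h[\kappa zz']\to G,\qquad
\E_h[\kappa z\,s(\gamma)Y]\to G\begin{pmatrix}e_1\int s\mu_1\,d\nu\\ e_1\int s\mu_0\,d\nu\end{pmatrix}.
\]
This proves that $\Delta_p(h)\to0$.

For a polytope, $J=1$, and $(x,t)\in\mathcal A$ for all $|t|\le h$ unless $x$ is within $2h$ of another face. Such points have surface measure $O(h)$. Since $f$ is Lipschitz near the boundary, \eqref{density} shows that the errors in both limits are $O(h)$.

For a smooth boundary, $\mathcal A$ contains $\partial\Omega\times[-t_0,t_0]$ for some $t_0>0$. For small $t$ on side $a$, it follows that
\[
\E[s(\gamma)Y\mid g=t]=\frac{\int s(x)\mu_a(x_t)f(x_t)J(x,t)\,dS}{\int f(x_t)J(x,t)\,dS}.
\]
The factor $s(x)$ is bounded and free of $t$. The other factors have two uniformly continuous derivatives in $t$. The ratio is thus a quadratic in $t$ with constant term $\int s\mu_a\,d\nu$, plus a remainder that is $o(t^2)$ uniformly in $s$. The regression with $p=2$ reproduces the quadratic on each side, so $\Delta_2(h)=o(h^2)$.
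\end{proof}

\subsubsection{Proof of Theorem 2}
\begin{proof}
All sums over $i$ are restricted to the band. Put $m=2nhf_0$. By Lemma 1, fold $k$ has $m_k=(m/K)(1+o_p(1))$ observations there.

Given $\F$, the band observations are i.i.d.\ with law $\PP_h$. Let $\F_k$ be generated by $\F$ and the data outside fold $k$. Given $\F_k$, the band observations of fold $k$ are still i.i.d.\ with that law, and $s_k$ is fixed. Hence, for any bounded function $q$ of one observation that is determined by $\F_k$,
\begin{equation}\label{cheb}
\E\Big[\Big(\sum_{i\in I_k}(q_i-\E_hq)\Big)^2\,\Big|\,\F_k\Big]\le m_k\,\E_hq^2 .
\end{equation}

\emph{Consistency.} Define the population residual $e(s)=s(\gamma)Y-z'\beta_h(s)$ and the score $\psi(s)=w(U)e(s)$. On the band, both are linear in $s$ and uniformly bounded. By the definition of $\beta_h$, $\E_h[\kappa z\,e(s)]=0$, and so $\E_h\psi(s)=0$, for every $s$. The normal equations read
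\[
\Big(\frac Km\sum_{i\in I_k}\kappa_iz_iz_i'\Big)\big(\hat\beta_k-\beta_h(s_k)\big)=\frac Km\sum_{i\in I_k}\kappa_iz_i\,e_i(s_k).
\]
By \eqref{cheb}, the matrix on the left converges in probability to $G$, and the right side is $O_p(m^{-1/2})$. Thus $\hat\beta_k-\beta_h(s_k)=O_p(m^{-1/2})$, and
\begin{equation}\label{linear}
\sqrt m\,(\hat\theta_p-\bar\theta_p)=\frac1{\sqrt m}\sum_k\sum_{i\in I_k}\psi_i(s_k)+o_p(1)=O_p(1).
\end{equation}
For a consistent first stage, $\PP(s_k(x)\tau(x)<0)\to0$ at $\nu$-almost every $x$. Dominated convergence gives $\E R_n\to0$. Part (a) now follows from \eqref{center}, \eqref{linear}, and Theorem 1.

\emph{Standard error.} Given the data, the $\phi_b$ are i.i.d.\ with variance $(2nh\hat f_0)^{-2}\sum_iw(U_i)^2\hat e_i^2$. As weighted sums of fair signs, they have kurtosis at most $3$. So $\hat\sigma^2$ equals this variance times $1+O_p(B^{-1/2})$. Also, $\hat e_i-e_i(s_k)=O_p(m^{-1/2})$ uniformly over the band observations in fold $k$. Applying \eqref{cheb} to $\psi(s_k)^2$ gives
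\begin{equation}\label{se}
m\hat\sigma^2=\frac1K\sum_kV(s_k)+o_p(1),\qquad V(s):=\E_h\psi(s)^2 .
\end{equation}
Here $\E_h[w(U)^2\operatorname{Var}(Y\mid X)]\le V(s)\le C$. The lower bound stays away from zero by Assumption 4, compactness, and Lemma 1. This proves the first sentence of (b).

\emph{Normality.} Linearity, Lemma 1, and stability give
\[
\E_h\big(\psi(s_k)-\psi(\bar s_k)\big)^2\le C\,\E_h|s_k(\gamma)-\bar s_k(\gamma)|\le C\int|s_k-\bar s_k|\,d\nu+o(1)\pto0 .
\]
Both rules are determined by $\F_k$, and both scores are centered. By this bound and \eqref{cheb}, replacing $s_k$ by $\bar s_k$ changes the right sides of \eqref{linear} and \eqref{se} by $o_p(1)$. Given $\F$, the new scores are independent across \emph{all} folds. They are centered and uniformly bounded, and their total variance is
\[
\sum_km_kV(\bar s_k)=m^2\hat\sigma^2(1+o_p(1))\pto\infty .
\]
Lyapunov's central limit theorem, applied conditionally on $\F$, completes (b).

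\emph{Recentering.} Under the hypotheses of (c), part (b) and \eqref{center} give $T_n=Z_n-R_n/\hat\sigma$ with $Z_n\dto\mathcal N(0,1)$. This proves sufficiency. Conversely, if $T_n\dto\mathcal N(0,1)$, then the nonnegative variable $\arctan Z_n-\arctan T_n$ has mean tending to zero. Since $Z_n$ is tight, $R_n/\hat\sigma\pto0$, which is equivalent to $\sqrt{nh}\,R_n\pto0$.
\end{proof}

\subsubsection{Proof of Theorem 3}
\begin{proof}[Proof of (a)]
Choose disjoint open balls $O_1,O_2,\dots$ of radius less than $1$, centered on $\partial\Omega$. For all small $\delta$, one can pack $O_j$ with disjoint $\delta$-balls centered on $\partial\Omega$ so that the concentric balls of radius $\delta/2$ have total $\nu$-measure at least $\eta\,\nu(O_j)$. Here $\eta>0$ depends only on $d$. Since $hn^{d/(d+4)}\to\infty$, there are sample sizes $n_j\uparrow\infty$ such that $\delta_j=n_j^{-1/(d+4)}$ admits this packing and
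\begin{equation}\label{scale}
2^{-j}\delta_j^2\,\nu(O_j)\sqrt{n_jh_{n_j}}\ge j .
\end{equation}
Call the centers $x_{jl}$, and let $C_j$ be the part of $\partial\Omega$ covered by the balls of radius $\delta_j/2$.

Fix a smooth $\varphi$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. For an array of signs $\omega$, set
\[
\tau_\omega(x)=\sum_{j\ge1}2^{-j}\delta_j^2\sum_l\omega_{jl}\,\varphi\Big(\frac{x-x_{jl}}{\delta_j}\Big).
\]
The bumps have disjoint supports, and the $j$th term has $C^2$ norm at most $C2^{-j}$. Therefore $\tau_\omega\in C^2$ and $|\tau_\omega|\le1/2$. Let $Y(1)$ and $Y(0)$ take the values $\pm1$, with conditional means $\tau_\omega(X)$ and $0$. Assumptions 1--8 hold for every $\omega$.

Reversing one sign $\omega_{jl}$ changes the law of a sample of size $n_j$ by a Kullback--Leibler divergence of at most
\[
Cn_j(2^{-j}\delta_j^2)^2\delta_j^d=C4^{-j}.
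\]
By Pinsker's inequality, any guess of that sign has error probabilities under the two laws that sum to at least $1-C2^{-j}$.

Let $Q_j\in[0,1]$ be the $\nu$-fraction of $C_j$ on which $s_1$ has the wrong sign at sample size $n_j$. Averaged over independent fair signs $\omega$, the expectation $\E_\omega Q_j$ is at least $1/2-C2^{-j}$. By the reverse Fatou lemma, some fixed $\omega$ has $\limsup_j\E_\omega Q_j\ge1/2$. For this $\omega$,
\[
\limsup_j\PP_\omega(Q_j>1/4)\ge1/4 .
\]
Since $|\tau_\omega|=2^{-j}\delta_j^2$ on $C_j$, the event $Q_j>1/4$ and \eqref{scale} imply $\sqrt{n_jh_{n_j}}\,R_{n_j}\ge\eta j/(2K)$. So $\sqrt{nh}\,R_n$ is not bounded in probability. Finally, Theorem 1, \eqref{center}, and the first sentence of Theorem 2(b) give $T_n=O_p(1)-R_n/\hat\sigma$ with $\sqrt{nh}\,\hat\sigma=O_p(1)$. Hence $T_n$ is not bounded in probability.
\end{proof}

\begin{proof}[Proof of (b)]
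Let $\Omega=[0,1]^2$, let $X$ be uniform on $[-1,2]^2$, and let $Y(0)=Y(1)$ be a fair sign independent of $X$. Take $h=1/\lceil n^{1/4}\rceil$ and $\lambda=h$. Each tree uses the whole training fold and divides its side of the boundary into grid squares of side $h$. These trees are honest, their leaf counts diverge, and $\rho^2\le2h^2$, so Lemma 2(i) applies.

Here $\beta_h(s)=0$ and $V(s)=\E_hw(U)^2\to v$ for every $s$. By \eqref{linear} and \eqref{se},
\[
T_n=\frac1{\sqrt{mv}}\sum_k\sum_{i\in I_k}w(U_i)s_k(\gamma_i)Y_i+o_p(1).
\]
Discard a bounded number of squares at the corners. By \eqref{cheb}, they contribute $O_p(\sqrt{nh^2})=o_p(\sqrt m)$ to the sum. The rest of the band consists of $4/h+O(1)$ congruent \emph{blocks}, each made of two squares facing each other across the boundary. The signs in a block depend only on the data in that block.

Put $M=nh^2/9$. By Chernoff's bound, with probability tending to one, every such square holds $(M/2)(1+o(1))$ observations of each fold, uniformly over squares. Condition on counts with this property. The blocks are then independent. Within one block, define
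\[
A_k=M^{-1/2}\sum_{i\in I_k}\sgn(U_i)Y_i,\qquad W_k=M^{-1/2}\sum_{i\in I_k}w(U_i)Y_i .
\]
The pairs $(A_1,W_1)$ and $(A_2,W_2)$ are independent. Each converges to a centered Gaussian pair $(A,W)$ with variances $1$ and $v$. Since $\sgn u=z(u)'c$, the covariance is $\frac12\int wz'c\,du=c'c=2$.

In a square, the sample covariance of $X$ and $Y$ is $O_p(hM^{-1/2})$. With $\lambda=h$, the ridge slope is thus $O_p(M^{-1/2})$, and the forest differs from the leaf mean by $O_p(hM^{-1/2})$ throughout the square. Consequently $\hat\tau_k=2M^{-1/2}(A_{3-k}+o_p(1))$ uniformly along the block's boundary segment. Let $D$ be the block's contribution to the sum, divided by $\sqrt M$. With probability tending to one,
\[
D=\sgn(A_2)W_1+\sgn(A_1)W_2 .
\]

Given the covariates and the other fold, each fold's part of $D$ is a sum of $O(M)$ independent fair signs with coefficients $O(M^{-1/2})$. Hence $\E D=0$ and $\E D^4\le C$. The second moment therefore converges, uniformly over the congruent blocks:
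\[
\E D^2\to2v+2\big(\E[\sgn(A)W]\big)^2=2v+\frac{16}\pi .
\]
The number of blocks is asymptotic to $m/(2M)$, because $f_0=4/9$. Lyapunov's theorem over the blocks shows that $T_n$ is asymptotically normal with mean zero and variance $(2v+16/\pi)/(2v)=1+8/(\pi v)$.
\end{proof}

\end{document}
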